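# Matching High-Confidence Regret Bounds for Bandit Convex Optimization over Strongly Convex Sets in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. (PAKDD 2024) proved an $O(T^{3/4})$ high-probability regret bound for bandit convex optimization over strongly convex sets, using the curvature of the set to speed up Frank-Wolfe. We ask how much this curvature can help an arbitrary algorithm. Consider $\alpha$-strongly convex sets in $\mathbb R^d$ lying between balls of radii $r$ and $R$, with $\alpha\le r/R^2$, and $G$-Lipschitz losses bounded by $M\ge GR$. For large $d$ and confidence $1-e^{-L}$ with $L\ge d$, we show that the minimax regret is, up to universal constants,

$$\sqrt{MGR}\,(dL)^{1/4}T^{3/4}+\min\Big\{\sqrt{\tfrac{MGR^2}{r}}\,(dL)^{1/4}T^{3/4},\ \Big(\tfrac{M^2GR\,dL}{\alpha r}\Big)^{1/3}T^{2/3}\Big\}$$

whenever this quantity is at most $\min\{GRT,\,Md\sqrt{TL}\}$. In this range the exponent $3/4$ of the first term cannot be improved, but curvature reduces the cost of a small inner ball to a $T^{2/3}$ term. For $L<d$ and $T\le e^d$, the formula holds up to an additive $\widetilde O(\sqrt{dMGR}\,T^{3/4})$ term. The lower bound covers all algorithms. Our matching algorithms are not projection-free.

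**Keywords:** Bandit Convex Optimization · Strongly Convex Sets · Lower Bounds · High-Probability Regret

## 1 Introduction

In bandit convex optimization (BCO), a learner picks a point $\mathbf x_t$ from a convex set $\mathcal K\subseteq\mathbb R^d$ in each of $T$ rounds, and sees only the value $f_t(\mathbf x_t)$ of an unknown convex loss. Its performance is measured by

$$\mathrm{Regret}(T)=\sum_{t=1}^T f_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal K}\sum_{t=1}^T f_t(\mathbf x).$$

The standard approach estimates gradients by randomly perturbing the decision, and shrinks $\mathcal K$ toward an inner ball so that the perturbed point is feasible [10]. It gives $O(T^{3/4})$ regret. The shrinking costs a factor $\sqrt{R/r}$, where $r$ and $R$ are the inner and outer radii of $\mathcal K$.

Zhang et al. [20] studied strongly convex sets. Their algorithm, BFW-LS, takes one Frank-Wolfe step per round and has $O(T^{3/4})$ regret with high probability. However, curvature enters their analysis only through the error of that step, and the cost of shrinking is unchanged. This leaves open how far their guarantee can be improved, and whether curvature makes the problem statistically easier at all.

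In this paper, we answer both questions in the high-dimensional, high-confidence range stated in the abstract.

- We construct a strongly convex set on which every algorithm suffers a term proportional to $(\alpha r)^{-1/3}T^{2/3}$, or the full factor $\sqrt{R/r}$ if that costs less (Theorem 1).
- We give an algorithm that matches this lower bound with no logarithmic gap (Theorem 2). A variant covers lower confidence levels for $T\le e^d$, up to an additive term independent of $\alpha$ and $r$ (Theorem 3).
- We show that a retuned BFW-LS is optimal in this range when $R/r$ and $1/(\alpha R)$ are bounded by constants (Proposition 1).

To our knowledge, these are the first matching bounds on how the strong convexity of the set affects bandit regret for general Lipschitz convex losses.

## 2 Related Work

We first discuss projection-free methods, and then bounds for unrestricted algorithms.

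### 2.1 Projection-Free BCO Algorithms

Chen et al. [9] obtained $O(T^{4/5})$ expected regret with one linear optimization per round, and Garber and Kretzu [13] reached $O(T^{3/4})$ by grouping rounds into blocks. BFW-LS [20] avoids blocks by using the faster convergence of Frank-Wolfe over strongly convex sets [12]. Recent $\Omega(T^{3/4})$ lower bounds for linear-oracle methods [4, 19] rely on limited access to a set whose dimension grows with $T$. In contrast, our learner knows the set and has unlimited computation.

### 2.2 Minimax Regret of BCO

Bakhtiari et al. [5] proved an $\widetilde O(d^{3/2}\sqrt T)$ bound. Its hidden factor is a fifth power of $\log(Td/\gamma)$, where $\gamma$ is the failure probability. Rajaraman and Han [17] proved that the expected regret on the ball is $\Omega(\min\{\sqrt d\,T^{3/4},d^{4/3}\sqrt T\})$ for $T\gtrsim d^2$, and this has been extended to other bodies [22]. The cost of confidence has been studied for multi-armed bandits [14] and for strongly convex *losses* [21]. For linear losses, curved sets are known to reduce regret [15, 16]. None of these results gives the dependence on $\alpha$ and $r$ for convex losses.

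We borrow several ideas. Our change of measure follows [14]. Masking an informative function by a maximum appears in [17], and hard-to-detect perturbations of a convex loss underlie the information-ratio lower bound of [6]. Our algorithms explore less near the boundary as in [1], add a linear bias to obtain high-probability bounds as in [3], and balance the step size against added curvature as in [7]. Theorem 3 also uses Gaussian smoothing [2] and a positioning of $\mathcal K$ in the spirit of [5, 11].

## 3 Main Results

After fixing the setting, we describe the hard set and the algorithm, and then state the guarantees. All proofs are in Section 4.

### 3.1 Preliminaries

Norms are Euclidean, $\mathcal B$ is the unit ball, and $c,C$ denote positive universal constants that may change from line to line.

**Definition 1** ([12])**.** *A convex set $\mathcal K$ is $\alpha$-strongly convex if, for all $\mathbf x,\mathbf y\in\mathcal K$ and $\lambda\in[0,1]$, it contains the ball with center $\lambda\mathbf x+(1-\lambda)\mathbf y$ and radius $\lambda(1-\lambda)\frac\alpha2\|\mathbf x-\mathbf y\|^2$.*

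The ball $\mathcal B$ is 1-strongly convex, and $\alpha=0$ means ordinary convexity.

**Assumption 1.** *$\mathcal K$ is compact and $\alpha$-strongly convex, with $r\mathcal B\subseteq\mathcal K\subseteq R\mathcal B$, $r>0$ and $0\le\alpha\le r/R^2$.*

**Assumption 2.** *The losses are fixed in advance, convex, $G$-Lipschitz, and satisfy $|f_t|\le M$ on $\mathcal K$, where $M\ge GR$.*

These are the assumptions of [20], together with $\alpha\le r/R^2$ and $M\ge GR$. An $\alpha$-strongly convex set of diameter $D$ contains a ball of radius $\alpha D^2/8$. So the restriction on $\alpha$ costs only a constant factor when $r$ and $R$ are comparable to the inradius and the diameter.

Fix $\gamma\in(0,1/16)$ and let $L=\ln(1/\gamma)$. The *minimax regret at confidence $1-\gamma$*, denoted $\mathcal Q$, is the infimum of all $B$ with the following property. For every admissible $\mathcal K$, some algorithm ensures $\Pr(\mathrm{Regret}(T)\le B)\ge1-\gamma$ on every admissible loss sequence. The algorithm may depend on $\mathcal K$ and on all parameters, including $\gamma$.

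For $\ell\ge1$, define

$$U(\ell)=\sqrt{MGR}\,(d\ell)^{1/4}T^{3/4},\qquad V(\ell)=\Big(\frac{M^2GR\,d\ell}{\alpha r}\Big)^{1/3}T^{2/3},$$

$$\Psi(\ell)=U(\ell)+\min\big\{\sqrt{R/r}\;U(\ell),\ V(\ell)\big\},$$

where $V=\infty$ if $\alpha=0$.

Dividing decisions by $R$ and losses by $GR$ replaces $(M,r,\alpha)$ by $(M/(GR),r/R,\alpha R)$ and divides all our bounds by $GR$. **In Sections 3.2, 3.3 and 4 we therefore take $G=R=1$**, so that $M\ge1$ and $\alpha\le r\le1$. In these units,

$$\frac{\Psi(L)}T=\sqrt\sigma+\min\Big\{\sqrt{\frac\sigma r},\ \Big(\frac{\sigma^2}{\alpha r}\Big)^{1/3}\Big\},\qquad\text{where }\ \sigma=M\sqrt{\frac{dL}T}.\tag{1}$$

### 3.2 Our Hard Instance

Write $\mathbf x=(s,\mathbf z)\in\mathbb R\times\mathbb R^{d-1}$, and let $\mathcal P_\rho=\{\mathbf z\ge0:\sum_iz_i\le\rho\}$. Our set is a curved cone that surrounds the inner ball and has a copy of the simplex $\mathcal P_\rho$ near its tip. With $\mathbf a=(1/2,\mathbf 0)$, define

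$$q(\mathbf x)=\mathrm{dist}(\mathbf z,\mathcal P_\rho)+2\alpha\big(\|\mathbf x-\mathbf a\|^2-\rho^2\big)-5r\big(\tfrac12-s\big),\qquad\mathcal K_\rho=\{\mathbf x\in\mathcal B:q(\mathbf x)\le0\}.$$

**Lemma 1.** *If $\alpha\le r\le1/8$ and $0<\rho\le1/2$, then $\mathcal K_\rho$ satisfies Assumption 1 and contains $\{1/2\}\times\mathcal P_\rho$. Moreover, every $(s,\mathbf z)\in\mathcal K_\rho$ satisfies*

$$\mathrm{dist}(\mathbf z,\mathcal P_\rho)\le2\alpha\rho^2+5r(\tfrac12-s).\tag{2}$$

Intuitively, the adversary hides an improvement of size $\epsilon$ at the midpoint of one edge of the simplex, and masks it at depths beyond $2\epsilon$. By (2), the learner has room of order $\alpha\rho^2+r\epsilon$ in which to detect a slope of order $\epsilon/\rho$. A wider simplex makes the slope smaller, but curvature then forces more room. The choice $\rho^2=r\epsilon/\alpha$ balances the two effects and produces the term $V$.

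### 3.3 Our Proposed Algorithm

For an interior point $\mathbf y$ of $\mathcal K$, let $b(\mathbf y)$ be its distance to the boundary. Let $\mathbf n(\mathbf y)$ be a unit vector pointing to a nearest boundary point.

**Lemma 2.** *For all $\mathbf x\in\mathcal K$, with $b=b(\mathbf y)$ and $\mathbf n=\mathbf n(\mathbf y)$,*

$$\langle\mathbf n,\mathbf x-\mathbf y\rangle\le b\qquad\text{and}\qquad\frac\alpha4\|\mathbf y-\mathbf x\|^2\le2b+\langle\mathbf n,\mathbf y-\mathbf x\rangle.\tag{3}$$

Given a target accuracy $\xi$, our algorithm explores at radius $\xi$ whenever there is room, instead of at the fixed radius $\xi r$. Near the boundary it must use a smaller radius. The estimated loss of a comparator $\mathbf x$ relative to $\mathbf y$ then has variance proportional to $\|\mathbf y-\mathbf x\|^2/b^2$. By (3), this variance is bounded by an affine function of $\mathbf x$, which an inward push along $-\mathbf n$ can cancel.

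**Algorithm 1.** Bandit Gradient Descent with an Inward Push

> **Input:** $\mathcal K$ and $\xi\in(0,1/2)$. Set $\mathbf y_1=\mathbf 0$ and $\Lambda=d^2M^2$.
>
> **for** $t=1,\dots,T$ **do**
>
> 1. Set $b_t=b(\mathbf y_t)$, $\mathbf n_t=\mathbf n(\mathbf y_t)$ and $\delta_t=\min\{b_t,\xi\}$.
> 2. Play $\mathbf x_t=\mathbf y_t+\delta_t\mathbf u_t$, with $\mathbf u_t$ uniform on the unit sphere.
> 3. Set $\mathbf g_t=(d/\delta_t)f_t(\mathbf x_t)\mathbf u_t$.
> 4. Set $H_t=\big(\xi^2T^2+\alpha\Lambda\sum_{\tau\le t}b_\tau^{-3}\big)^{1/2}$ and $\nu_t=4\xi/b_t+2\Lambda/(b_t^3H_t)$.
> 5. Let $\mathbf y_{t+1}$ be the projection of $\mathbf y_t-(\mathbf g_t+\nu_t\mathbf n_t)/H_t$ onto $(1-\xi)\mathcal K$.

The algorithm needs projections and nearest boundary points. We use it to determine $\mathcal Q$ and make no claim about its running time.

### 3.4 Theoretical Guarantees

All statements below are under Assumptions 1 and 2.

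**Theorem 1.** *If $d\ge4096$ and $T\ge dL$, then*

$$\mathcal Q\ge c\,\min\big\{\Psi(L),\ Md\sqrt{TL},\ GRT\big\}.$$

**Theorem 2.** *For all $d$ and $T$, we have $\mathcal Q\le C\,\Psi(d+L)$. Algorithm 1 with $\xi=\Psi(d+L)/(GRT)$ attains this bound if $\xi<1/2$, and every algorithm attains it otherwise.*

**Remark 1.** Suppose that $L\ge d$ and that $\Psi(L)$ is, up to a constant, the smallest term in Theorem 1. Then $\mathcal Q=\Theta(\Psi(L))$. For example, take $M=G=R=1$, $\gamma=e^{-d}$ and $d^{5/2}\le T\le d^{7/2}$. We obtain three different rates.

| Inner radius $r$ | Curvature $\alpha$ | Minimax regret $\mathcal Q$ |
|---|---|---|
| $1$ | $1$ | $\Theta(d^{1/2}T^{3/4})$ |
| $d^{-1/4}$ | $d^{-1/4}$ | $\Theta(d^{5/6}T^{2/3})$ |
| $d^{-1/4}$ | $0$ | $\Theta(d^{5/8}T^{3/4})$ |

The hard set may depend on $T$ and $\gamma$. Some restriction on the horizon is necessary, since $\widetilde O(\sqrt T)$ regret is attainable for fixed $d$ and $\gamma$ [5].

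Next, we treat the confidence levels $L<d$.

**Theorem 3.** *If $3\le T\le e^d$, then*

$$\mathcal Q\le C\big(\Psi(L)+\sqrt{dMGR}\;T^{3/4}\ln^2T\big).$$

**Remark 2.** The additive term does not involve $\alpha$, $r$ or $\gamma$. Hence Theorem 1 can be tight well below $L=d$. For instance, $M=G=R=1$, $r=\alpha=d^{-1/3}$, $L=\sqrt d$ and $T=d^{5/2}$ give $\mathcal Q=\Theta(V(L))$.

Finally, we return to the algorithm of Zhang et al.

**Proposition 1.** *Let $\alpha>0$. With a suitable exploration radius, BFW-LS satisfies, with probability at least $1-\gamma$,*

$$\mathrm{Regret}(T)\le C\big(\sqrt{R/r}\;U(d+L)+GT^{3/4}/\alpha\big).$$

**Remark 3.** Suppose that $R/r$ and $1/(\alpha R)$ are bounded by constants, $L\ge d\ge4096$, and $dL\le T(GR/M)^2\le d^3L$. By Theorem 1, no algorithm can then improve on BFW-LS by more than a constant factor.

## 4 Theoretical Analysis

Throughout, $\mathbb E_t$ denotes expectation given the history before round $t$.

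### 4.1 Proof of Lemma 1

For $\mathbf x\in r\mathcal B$ we have $\mathrm{dist}(\mathbf z,\mathcal P_\rho)\le r$, $\|\mathbf x-\mathbf a\|\le5/8$ and $\frac12-s\ge3/8$. Hence $q(\mathbf x)\le r(1+\frac{25}{32}-\frac{15}8)<0$, and $r\mathcal B\subseteq\mathcal K_\rho$.

For $\mathbf z\in\mathcal P_\rho$ we have $\|\mathbf z\|\le\rho$, so $(1/2,\mathbf z)\in\mathcal K_\rho$. Inequality (2) follows directly from $q\le0$.

It remains to check strong convexity. On $\mathcal B$, the function $q$ is Lipschitz with constant $1+6\alpha+5r\le4$. For $\mathbf x,\mathbf y\in\mathcal K_\rho$, convexity and the quadratic term give

$$q(\lambda\mathbf x+(1-\lambda)\mathbf y)\le-2\alpha\lambda(1-\lambda)\|\mathbf x-\mathbf y\|^2.$$

Moving this point by at most $\lambda(1-\lambda)\frac\alpha2\|\mathbf x-\mathbf y\|^2$ keeps it in $\mathcal B$, because $\alpha\le1$. It also keeps $q\le0$, by the Lipschitz bound. ∎

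### 4.2 Proof of Theorem 1

We may assume $M\ge4$, since dividing a hard loss sequence for the bound $4M$ by four gives an admissible sequence for $M$. We first prove a testing lemma.

**Lemma 3.** *Let $d\ge4096$, $T\ge dL$ and $M\ge4$. Let $\mathcal K\subseteq\mathcal B$ be compact and convex, and let $\phi$ be convex and 1-Lipschitz. Suppose that $\epsilon,\omega>0$ and $\rho\ge2\max\{\epsilon,\omega\}$ satisfy:*

*(a) for some $s_0$, the set $\{s_0\}\times\mathcal P_\rho$ lies in $\mathcal K$ and $\phi\le0$ on it;*

*(b) $\mathrm{dist}(\mathbf z,\mathcal P_\rho)\le\omega\max\{1,\phi(\mathbf x)/(2\epsilon)\}$ for all $\mathbf x=(s,\mathbf z)\in\mathcal K$;*

*(c) $\epsilon^2(1/d+\omega^2/\rho^2)\le\sigma^2/(256\pi^2)$.*

*Then for every algorithm there is an admissible loss sequence with $\Pr(\mathrm{Regret}(T)\ge\epsilon T/8)>\gamma$.*

*Proof.* For $i\ne j$, define

$$h_0=\max\{\phi-\epsilon,\,0\},\qquad h_{ij}=\max\Big\{\phi-\epsilon,\ -\epsilon,\ -\frac{2\epsilon}\rho\min\{z_i,z_j\}\Big\},$$

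and let $\Delta_{ij}=h_{ij}-h_0$. Both $h_0$ and $h_{ij}$ are convex and 1-Lipschitz. They vanish at $(s_0,\mathbf 0)$, so they are bounded by $2\le M/2$ on $\mathcal K$. At the point $\mathbf x_{ij}=(s_0,\rho(\mathbf e_i+\mathbf e_j)/2)$ we have $h_0=0$ and $h_{ij}=-\epsilon$.

*Step 1: each decision reveals little on average.* Fix $\mathbf x\in\mathcal K$. If $\phi(\mathbf x)\ge2\epsilon$, then (b) gives

$$-\frac{2\epsilon}\rho\min\{z_i,z_j\}\le\frac{2\epsilon}\rho\,\mathrm{dist}(\mathbf z,\mathcal P_\rho)\le\frac{\phi(\mathbf x)}2\le\phi(\mathbf x)-\epsilon,$$

so $\Delta_{ij}(\mathbf x)=0$. Otherwise $\mathbf z=\mathbf p+\mathbf v$ with $\mathbf p\in\mathcal P_\rho$ and $\|\mathbf v\|\le\omega$, and

$$\Delta_{ij}(\mathbf x)^2\le\frac{4\epsilon^2}{\rho^2}\big(\min\{z_i,z_j\}\big)^2\le\frac{8\epsilon^2}{\rho^2}\big(p_ip_j+v_i^2+v_j^2\big).$$

Since $\sum_{i\ne j}p_ip_j\le\rho^2$, in both cases the average of $\Delta_{ij}(\mathbf x)^2$ over the $(d-1)(d-2)$ ordered pairs is at most

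$$\iota=\frac{32\epsilon^2}d\Big(\frac1d+\frac{\omega^2}{\rho^2}\Big).\tag{4}$$

*Step 2: bounded random losses.* Let $\beta_t$ be independent fair bits. Let $\zeta_t$ be independent offsets with density $p(\zeta)=\frac2M\cos^2(\pi\zeta/M)$ on $[-M/2,M/2]$. Consider the environments

$$\mathbb P_0:\ f_t=h_0+\zeta_t,\qquad\qquad\mathbb P_{ij}:\ f_t=h_0+\beta_t\Delta_{ij}+\zeta_t.$$

Every realization satisfies Assumption 2. The bits keep the divergence finite even though $p$ has bounded support. Indeed, if $p_\Delta$ is the shift of $p$ by $\Delta$, bounding KL by the $\chi^2$ divergence gives

$$\mathrm{KL}\Big(p\,\Big\|\,\frac{p+p_\Delta}2\Big)\le\int\frac{(p-p_\Delta)^2}{2(p+p_\Delta)}\le\int(\sqrt p-\sqrt{p_\Delta})^2\le\Delta^2\int\big((\sqrt p)'\big)^2=\frac{\pi^2\Delta^2}{M^2}.$$

By (4), some pair $(i,j)$ has $\mathbb E_0\sum_t\Delta_{ij}(\mathbf x_t)^2\le T\iota$. Fix this pair. By the chain rule and (c), the divergence between the laws of the learner's history under $\mathbb P_0$ and $\mathbb P_{ij}$ is at most $\pi^2T\iota/M^2\le L/8$.

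*Step 3: change of measure.* Let $E$ be the event $\sum_t|\Delta_{ij}(\mathbf x_t)|\le\epsilon T/8$. Since $\iota\le16\epsilon^2/d$, the Cauchy–Schwarz and Markov inequalities give $\mathbb P_0(E^c)\le32/\sqrt d\le1/2$. Data processing then gives

$$\frac L8\ge\frac12\ln\frac1{\mathbb P_{ij}(E)}-\ln2,$$

so $\mathbb P_{ij}(E)\ge\gamma^{1/4}/4>2\gamma$.

By Hoeffding's inequality, $\sum_t\beta_t\ge T/4$ except with probability $e^{-T/8}\le\gamma$. Both events therefore hold with $\mathbb P_{ij}$-probability greater than $\gamma$. When they do, comparing with $\mathbf x_{ij}$ yields

$$\mathrm{Regret}(T)\ge\sum_t\big(h_0(\mathbf x_t)+\beta_t\Delta_{ij}(\mathbf x_t)+\beta_t\epsilon\big)\ge\frac{\epsilon T}8.$$

Averaging over $(\beta_t,\zeta_t)_t$ gives a fixed loss sequence with the same property. ∎

We now apply Lemma 3 once for each summand of (1), with a small constant $c\le1/16$.

**The first summand.** Take $\mathcal K=\mathcal B$, $\rho=1$, $s_0=0$ and $\phi(\mathbf x)=\mathrm{dist}(\mathbf z,\mathcal P_1)$. Let $\epsilon=c\min\{1,\sqrt d\,\sigma,\sqrt\sigma\}$ and $\omega=2\epsilon$. Conditions (a) and (b) are immediate. The left side of (c) is $\epsilon^2/d+4\epsilon^4\le(c^2+4c^4)\sigma^2$, so (c) holds as well.

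**The second summand.** If $r>1/8$, this summand is at most $\sqrt{8\sigma}$ and the first construction suffices. Otherwise, take $\mathcal K=\mathcal K_\rho$, $s_0=1/2$ and $\phi(\mathbf x)=\frac12-s$, with

$$\epsilon=c\min\Big\{1,\ \sqrt d\,\sigma,\ \sqrt{\frac\sigma r},\ \Big(\frac{\sigma^2}{\alpha r}\Big)^{1/3}\Big\},\qquad\rho=\min\Big\{\frac12,\sqrt{\frac{r\epsilon}\alpha}\Big\},\qquad\omega=12r\epsilon.$$

As $\alpha\le r$, we have $\rho\ge\sqrt\epsilon\ge4\epsilon\ge2\omega$. Lemma 1 gives (a). It also gives $\mathrm{dist}(\mathbf z,\mathcal P_\rho)\le2r\epsilon+5r\phi(\mathbf x)$, which implies (b). Finally,

$$\frac{\epsilon^2}d+\frac{\epsilon^2\omega^2}{\rho^2}=\frac{\epsilon^2}d+144\max\{4r^2\epsilon^4,\ \alpha r\epsilon^3\}\le(c^2+144c^3)\sigma^2,$$

so (c) holds.

The larger of the two values of $\epsilon$ is at least a constant times $\min\{1,\sqrt d\,\sigma,\Psi(L)/T\}$. Since $\sqrt d\,\sigma T=Md\sqrt{TL}$, the theorem follows. ∎

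### 4.3 Proof of Lemma 2

Let $\mathbf p=\mathbf y+b\mathbf n$. A hyperplane supporting $\mathcal K$ at $\mathbf p$ also supports $\mathbf y+b\mathcal B$, so its outer normal is $\mathbf n$. This proves the first inequality.

By Definition 1, the point $\mathbf p+\lambda(\mathbf x-\mathbf p)+\lambda(1-\lambda)\frac\alpha2\|\mathbf x-\mathbf p\|^2\mathbf n$ lies in $\mathcal K$. Taking the inner product with $\mathbf n$ and letting $\lambda\to0$ gives

$$\frac\alpha2\|\mathbf x-\mathbf p\|^2\le\langle\mathbf n,\mathbf p-\mathbf x\rangle=b+\langle\mathbf n,\mathbf y-\mathbf x\rangle.$$

The second inequality follows from $\|\mathbf y-\mathbf x\|^2\le2\|\mathbf x-\mathbf p\|^2+2b^2$ and $\alpha b\le1$. ∎

### 4.4 Proof of Theorem 2

For the analysis, extend each $f_t$ to a convex 1-Lipschitz function on $\mathbb R^d$. Let $\mathbf x^*$ minimize $\sum_tf_t$ over $\mathcal K$. Since the regret never exceeds $2T$, we may assume $\xi<1/2$.

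The next lemma shows that the inward push pays for the estimation error. We will use it for Theorem 3 too.

**Lemma 4.** *Let $\xi\ge\Psi(L)/T$ and fix $\mathbf x\in\mathcal K$. Let $\mathbf y_t\in\mathcal K$ be predictable with $b_t=b(\mathbf y_t)\ge\xi r$. Put $\mathbf n_t=\mathbf n(\mathbf y_t)$, $\delta_t=\min\{b_t,\xi\}$ and $v_t^2=dM^2\|\mathbf y_t-\mathbf x\|^2/\delta_t^2$. Suppose that $\mathbf g_t$ is adapted and that, given the past, $X_t=\langle\mathbf g_t,\mathbf y_t-\mathbf x\rangle$ satisfies $\Pr(|X_t|>u)\le2e^{-u^2/(128v_t^2)}$ for all $u>0$. Then, with probability at least $1-\gamma/2$,*

$$\sum_t\langle\mathbb E_t\mathbf g_t,\mathbf y_t-\mathbf x\rangle\le C\xi T+\sum_t\Big\langle\mathbf g_t+\frac{4\xi}{b_t}\mathbf n_t,\ \mathbf y_t-\mathbf x\Big\rangle.\tag{5}$$

*Proof.* The tail bound implies $\mathbb E_te^{\lambda(\mathbb E_tX_t-X_t)}\le e^{C_1\lambda^2v_t^2}$ for a universal $C_1$ [18, Sections 2.5–2.6]. Apply Markov's inequality to the resulting supermartingale with $\lambda=L/(C_1\xi T)$. With probability at least $1-\gamma/2$,

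$$\sum_t(\mathbb E_tX_t-X_t)\le2C_1\xi T+\frac{\sigma^2}\xi\sum_t\|\mathbf y_t-\mathbf x\|^2\Big(\frac1{\xi^2}+\frac1{b_t^2}\Big).$$

Since $\xi^2\ge\sigma$, the terms with $1/\xi^2$ contribute at most $4\xi T$. It remains to show that

$$\frac{\sigma^2\|\mathbf y_t-\mathbf x\|^2}{\xi b_t^2}\le4\xi\Big(2+\frac{\langle\mathbf n_t,\mathbf y_t-\mathbf x\rangle}{b_t}\Big).\tag{6}$$

By (1), either $\xi^2\ge\sigma/r$ or $\xi^3\ge\sigma^2/(\alpha r)$. In the first case, the left side of (6) is at most $4\sigma^2/(\xi^3r^2)\le4\xi$, and the bracket is at least 1 by (3). In the second case, (3) bounds the left side by $4\sigma^2/(\alpha\xi b_t)$ times the bracket, and $\sigma^2/(\alpha\xi b_t)\le\xi$. ∎

Now consider Algorithm 1, and let $\mathbf x=(1-\xi)\mathbf x^*$. Since $(1-\xi)\mathcal K+\xi r\mathcal B\subseteq\mathcal K$, we have $b_t\ge\xi r$. The decisions are feasible because $\delta_t\le b_t$.

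By [10, Lemma 1], $\mathbb E_t\mathbf g_t$ is the gradient at $\mathbf y_t$ of the average of $f_t$ over balls of radius $\delta_t$. This average is convex and within $\xi$ of $f_t$. Therefore

$$f_t(\mathbf x_t)-f_t(\mathbf x^*)\le4\xi+\langle\mathbb E_t\mathbf g_t,\mathbf y_t-\mathbf x\rangle.$$

Lemma 4 applies, since $\Pr(|\langle\mathbf u_t,\mathbf e\rangle|>u)\le2e^{-du^2/2}$ for unit vectors $\mathbf e$. So it suffices to bound the last sum in (5) by $C\xi T$.

The choice of $\xi$ ensures $\xi^4\ge\Lambda/T$, together with at least one of

$$\text{(i) }\ \xi^4\ge\frac\Lambda{r^2T},\qquad\qquad\text{(ii) }\ \xi^3\ge\frac\Lambda{\alpha rT}.$$

Let $j_t=\Lambda/(b_t^2H_t)$ and $J=\sum_tj_t$. Since $H_t\ge\xi T$, we have $j_t\le\Lambda/(\xi^3r^2T)$. This is at most $\xi$ in case (i), and at most $\alpha/r\le1$ in case (ii). Hence $\nu_t\le4/b_t$ and $\|\mathbf g_t+\nu_t\mathbf n_t\|\le5\sqrt\Lambda/\delta_t$.

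With $H_0=\xi T$, the usual telescoping for projected gradient descent gives

$$\sum_t\langle\mathbf g_t+\nu_t\mathbf n_t,\mathbf y_t-\mathbf x\rangle\le\frac{\xi T}2+\sum_t\frac{H_t-H_{t-1}}2\|\mathbf y_t-\mathbf x\|^2+\frac{25}2\Big(\frac\Lambda{\xi^3}+J\Big).$$

Since $H_t-H_{t-1}\le\alpha\Lambda/(b_t^3H_t)$, Lemma 2 yields

$$\frac{H_t-H_{t-1}}2\|\mathbf y_t-\mathbf x\|^2\le4j_t+\frac{2\Lambda}{b_t^3H_t}\langle\mathbf n_t,\mathbf y_t-\mathbf x\rangle.$$

The inner product here cancels the second part of $\nu_t$. Using $\Lambda/\xi^3\le\xi T$, we find that the last sum in (5) is at most $13\xi T+17J$.

In case (i), $J\le\xi T$. In case (ii), let $a_t=b_t^{-3}$ and $S_t=\sum_{\tau\le t}a_\tau$. Then $\sum_ta_tS_t^{-3/4}\le4S_T^{1/4}$ and $S_T\le T/(\xi r)^3$. By Hölder's inequality,

$$J\le\sqrt{\frac\Lambda\alpha}\sum_t\big(a_tS_t^{-3/4}\big)^{2/3}\le\sqrt{\frac\Lambda\alpha}\;T^{1/3}\big(4S_T^{1/4}\big)^{2/3}\le3\sqrt{\frac{\Lambda T}{\alpha\xi r}}\le3\xi T.\qquad∎$$

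### 4.5 Proof of Theorem 3

Let $w=C_0d\ln^4T$ for a large universal $C_0$, and let $\xi=\Psi(L)/T+\sqrt{Mw}\,T^{-1/4}$. We show that regret $C\xi T$ is attainable. We may again assume $\xi<1/2$, which implies $T\ge dL$. Below, $\mathbf Z$ and $\mathbf Z'$ are independent standard Gaussian vectors.

**Positioning.** Let $\mathbf o$ and $S^2$ be the mean and covariance of the uniform distribution on $\mathcal K$. Let $\chi$ and $h$ be the gauge and support function of the isotropic body $S^{-1}(\mathcal K-\mathbf o)$. In Gaussian form, the $MM^*$ estimate of Bizeul and Klartag [8, Corollary 1.7 and (15)], which incorporates a bound of E. Milman, states that

$$\mathbb E\chi(\mathbf Z)\cdot\mathbb Eh(\mathbf Z)\le Cd\ln^3d.$$

We also use an elementary fact. If a convex body contains the origin and its support function has Gaussian mean $m$, then it lies in $3m\mathcal B$, because $\mathbb E\langle\mathbf v,\mathbf Z\rangle_+=\|\mathbf v\|/\sqrt{2\pi}$. Applied to the polar body, this shows that $\chi$ is $3\,\mathbb E\chi(\mathbf Z)$-Lipschitz.

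Set $A=S/\big(2(1+3\sqrt{8\ln T})\,\mathbb E\chi(\mathbf Z)\big)$. These facts, Gaussian concentration and $\mathcal K-\mathbf o\subseteq2\mathcal B$ give

$$\Pr(\mathbf o+2A\mathbf Z\notin\mathcal K)\le T^{-4},\qquad\mathbf o+A\mathcal B\subseteq\mathcal K,\qquad\mathbb E\|A\mathbf Z\|\le1,\tag{7}$$

$$\mathbb E\max_{\mathbf y\in\mathcal K}\langle\mathbf Z,A^{-1}(\mathbf y-\mathbf o)\rangle\le w,\qquad\max_{\mathbf y\in\mathcal K}\|A^{-1}(\mathbf y-\mathbf o)\|\le3w.\tag{8}$$

**The algorithm.** Let $\mathcal K'=(1-2\xi)\mathcal K+\xi\mathbf o$, $\mu=2M/\xi$ and $\eta=\mu\sqrt T$. Define

$$\Phi(\boldsymbol\theta)=\mathbb E\max_{\mathbf y\in\mathcal K'}\langle\boldsymbol\theta+\eta\mathbf Z,\ A^{-1}(\mathbf y-\mathbf o)\rangle.$$

Starting from $\boldsymbol\theta_0=\mathbf 0$, round $t$ proceeds as follows.

1. Set $\mathbf y_t=\mathbf o+A\nabla\Phi(\boldsymbol\theta_{t-1})\in\mathcal K'$, and define $b_t,\mathbf n_t,\delta_t$ as in Algorithm 1.
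2. Draw $\mathbf N_t\sim\mathcal N(\mathbf 0,\Sigma_t)$, where $\Sigma_t=\xi^2A^2+\frac{\delta_t^2}{64d}I$. Accept it if $\mathbf y_t+\mathbf N_t\in\mathcal K$, $\|\mathbf N_t\|\le2\xi$ and $\|\Sigma_t^{-1/2}\mathbf N_t\|\le4\sqrt d$.
3. On acceptance, play $\mathbf x_t=\mathbf y_t+\mathbf N_t$ and set $\mathbf g_t=f_t(\mathbf x_t)\Sigma_t^{-1}\mathbf N_t$. Otherwise, play $\mathbf x_t=\mathbf y_t$ and set $\mathbf g_t=\mathbf 0$.
4. Set $\widetilde{\mathbf g}_t=\mathbf g_t+4\xi\mathbf n_t/b_t$ and $\boldsymbol\theta_t=\boldsymbol\theta_{t-1}-A\widetilde{\mathbf g}_t$.

Since $\mathcal K'+\xi(\mathcal K-\mathbf o)+\xi r\mathcal B\subseteq\mathcal K$, we have $b_t\ge\xi r$. By (7), also $\mathbf y_t+\xi A\mathcal B\subseteq\mathcal K$, so (3) gives $\xi\|A\mathbf n_t\|\le b_t$.

Write $\mathbf N_t=\xi A\mathbf Z+\delta_t\mathbf Z'/(8\sqrt d)$. Suppose that $\mathbf o+2A\mathbf Z\in\mathcal K$ and $\|\mathbf Z'\|\le4\sqrt d$. Then $\mathbf y_t+\mathbf N_t$ is the midpoint of two points of $\mathcal K$, and $\|\mathbf N_t\|\le2\xi$. As $\Pr(\|\mathbf Z'\|>4\sqrt d)\le e^{-9d/2}\le T^{-4}$, rejection has probability at most $3T^{-4}$.

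**Reduction to linear losses.** Let $\mathbf x=(1-2\xi)\mathbf x^*+\xi\mathbf o$. The function $\mathbb E_tf_t(\cdot+\mathbf N_t)$ is convex and within $\mathbb E_t\|\mathbf N_t\|\le2\xi$ of $f_t$. Its gradient at $\mathbf y_t$ is $\mathbb E_t[f_t(\mathbf y_t+\mathbf N_t)\Sigma_t^{-1}\mathbf N_t]$, which differs from $\mathbb E_t\mathbf g_t$ only through rejection.

The Gaussian variable $\langle\Sigma_t^{-1}\mathbf N_t,\mathbf y_t-\mathbf x\rangle$ has standard deviation at most

$$\min\big\{6w/\xi,\ \ 8\sqrt d\,\|\mathbf y_t-\mathbf x\|/\delta_t\big\}.\tag{9}$$

Moreover, $|f_t(\mathbf y_t+\mathbf N_t)|\le M+\|\mathbf N_t\|$. By Hölder's inequality with exponents $(4,4,2)$, the bias in direction $\mathbf y_t-\mathbf x$ is at most $CM(w/\xi)T^{-2}\le C\xi$. Hence

$$f_t(\mathbf x_t)-f_t(\mathbf x^*)\le C\xi+\langle\mathbb E_t\mathbf g_t,\mathbf y_t-\mathbf x\rangle.$$

The second bound in (9) verifies the tail condition of Lemma 4. It remains to bound the last sum in (5).

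**The linear regret.** Let

$$D_t(\mathbf v)=\Phi(\boldsymbol\theta_{t-1}+\mathbf v)-\Phi(\boldsymbol\theta_{t-1})-\langle\nabla\Phi(\boldsymbol\theta_{t-1}),\mathbf v\rangle.$$

This function is convex and nonnegative. Since $\Phi$ is the Gaussian smoothing of a $3w$-Lipschitz function, $D_t(\mathbf v)\le\frac{3w}{2\eta}\|\mathbf v\|^2$.

We have $\Phi(\mathbf 0)\le\eta w$ and $\Phi(\boldsymbol\theta_T)\ge\langle\boldsymbol\theta_T,A^{-1}(\mathbf x-\mathbf o)\rangle$. Telescoping, and then using convexity together with $\xi\|A\mathbf n_t\|\le b_t$, gives

$$\sum_t\langle\widetilde{\mathbf g}_t,\mathbf y_t-\mathbf x\rangle\le\eta w+\sum_tD_t(-A\widetilde{\mathbf g}_t)\le\eta w+\frac{48wT}\eta+\frac12\sum_tY_t,\tag{10}$$

where $Y_t=D_t(-2A\mathbf g_t)$.

The vector $\mathbf W_t=\xi A\Sigma_t^{-1}\mathbf N_t$ is a centered Gaussian with covariance at most $I$. Also, $2A\mathbf g_t$ equals $\mu\mathbf W_t$ times a scalar in $[-1,1]$, so $Y_t\le D_t(\mu\mathbf W_t)+D_t(-\mu\mathbf W_t)$. Jensen's inequality, subadditivity of the support function and (8) now give

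$$\mathbb E_tY_t\le2\,\mathbb E_tD_t(\mu\mathbf Z')\le2\big(\sqrt{\eta^2+\mu^2}-\eta\big)w\le\frac{\mu^2w}\eta.$$

The acceptance rule ensures $0\le Y_t\le Y_{\max}=24d\mu^2w/\eta$. Since $e^u\le1+2u$ on $[0,1]$, the exponential Markov inequality gives, with probability at least $1-\gamma/2$,

$$\sum_tY_t\le\frac{2T\mu^2w}\eta+Y_{\max}\ln\frac2\gamma\le\frac{CT\mu^2w}\eta.$$

The last step uses $T\ge dL$. Thus (10) is at most $C\mu w\sqrt T\le C\xi T$, and a union bound completes the proof. ∎

### 4.6 Proof of Proposition 1

BFW-LS plays $\mathbf y_t+\delta\mathbf u_t$ with a fixed radius $\delta<r$, and uses $\mathbf g_t=(d/\delta)f_t(\mathbf x_t)\mathbf u_t$. Its iterate $\mathbf y_t$ tracks the minimizer $\mathbf y_t^*$, over $(1-\delta/r)\mathcal K$, of

$$F_{t-1}(\mathbf y)=\eta\sum_{\tau<t}\langle\mathbf g_\tau,\mathbf y\rangle+\|\mathbf y-\mathbf y_1\|^2,\qquad\eta=\frac{\delta T^{1/4}}{dM(T+2)^{3/4}}.$$

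Lemma 3 of [20] states that

$$F_{t-1}(\mathbf y_t)-F_{t-1}(\mathbf y_t^*)\le\frac{\max\{16,\ 4096/(3\alpha^2)\}}{\sqrt{t+2}}.$$

By strong convexity of $F_{t-1}$, it follows that $\sum_t\|\mathbf y_t-\mathbf y_t^*\|\le CT^{3/4}/\alpha$. Let $\mathbf x=(1-\delta/r)\mathbf x^*$. Smoothing as in Section 4.4 and using $\|\mathbb E_t\mathbf g_t\|\le1$, we get

$$\mathrm{Regret}(T)\le\frac{4\delta T}r+\frac{CT^{3/4}}\alpha+\sum_t\langle\mathbf g_t,\mathbf y_t^*-\mathbf x\rangle+\sum_t\langle\mathbb E_t\mathbf g_t-\mathbf g_t,\mathbf y_t^*-\mathbf x\rangle.$$

The standard bound for follow-the-regularized-leader shows that the first sum is at most $4/\eta+\eta Td^2M^2/\delta^2\le CdM\sqrt T/\delta$.

The second sum is a martingale. Its increments are sub-Gaussian with scale $C\sqrt d\,M/\delta$, by the spherical tail bound in Section 4.4. It is therefore at most $CM\sqrt{dTL}/\delta$ with probability at least $1-\gamma$.

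Taking $\delta=\sqrt{rM}\,(d(d+L)/T)^{1/4}$ proves the claim. If this value is at least $r$, the claim follows from $\mathrm{Regret}(T)\le2T$. ∎

## 5 Conclusion

We have determined how the strong convexity of the decision set affects the minimax regret of BCO, in high dimension and at high confidence. In this range, curvature leaves the basic $T^{3/4}$ term intact and caps the cost of a small inner ball at a term proportional to $(\alpha r)^{-1/3}T^{2/3}$.

Two questions remain open here. We do not know whether this rate is attainable with one linear optimization per round. We also have not matched the lower bound at the longer horizons where $Md\sqrt{TL}$ is its smallest term.
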